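# The Best Fixed Weight for Generalised Score Matching on a Polytope Loses a Factor $2^d$

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalised score matching fits a density on a convex domain with the help of a weight matrix. We determine how much can be gained by choosing this weight well, for the Gaussian truncated to a polytope in $\mathbb R^d$. Every fixed, locally Lipschitz, positive-definite weight that gives a consistent estimator has, at some parameter, an asymptotic variance at least $2^d/\mathrm{poly}(d)$ times that of maximum likelihood. A scalar weight obtained by exponentiating a self-concordant barrier matches this bound up to a polynomial factor. If the truncation must retain a fixed fraction of the Gaussian mass, even $99\%$, the optimal factor is $2^{d/2+O(\sqrt d)}$. For the inverse Hessian weights of Shetty, Mahajan and Seelamantula, the worst-case factor is infinite in every dimension $d\ge2$.

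## 1 Introduction

Score matching [2] estimates an unnormalised model without evaluating its partition function. When the support has a boundary, the objective is multiplied by a weight that removes the boundary term. Many such weights have been proposed [3–6].

Shetty, Mahajan and Seelamantula [1] derive all $C^2$ positive-definite weights on a convex domain from minimum probability flow. They single out the inverse Hessians $H_\phi^{-1}$ of barrier functions $\phi$, and find that these perform well for a truncated Gaussian on a polytope. They leave open which $\phi$ is optimal, and whether some $\phi$ reproduces the maximum likelihood estimator (MLE).

The truncated Gaussian looks like a favourable case. It is log-concave, so it has none of the sparse cuts known to make score matching inefficient [8]. Without truncation, score matching is exactly the MLE. We ask how close to the MLE a weight can come over the whole model, when it may depend on the domain but not on the unknown parameter or the sample.

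### 1.1 Contributions

We answer this question up to a polynomial factor for every polytope.

1. **A lower bound for all weights.** On a polytope, every weight loses a factor of at least $c\,2^d/d^{5/2}$ in the worst case (Theorem 4.1(a)). The bound covers matrix weights and non-differentiable distance weights. It assumes consistency rather than any particular boundary condition.

2. **A matching construction.** If $\phi$ is a $\nu$-self-concordant barrier, the scalar weight $\exp(-\frac{\nu+1}{2\nu}\phi)$ loses at most $2^\nu\,\mathrm{poly}(d)$, whatever the mean and precision matrix (Theorem 4.1(b)). On a polytope, one such weight is optimal up to a polynomial factor under every lower bound on the retained mass (Corollary 4.1).

3. **The structure of good weights.** A weight with finite worst-case loss must be a scalar function times a constant matrix, and it must vanish to order $d/2$ along a ray into a vertex (Propositions 5.1 and 5.2). In particular, no inverse Hessian weight reproduces the MLE (Corollary 5.1).

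All proofs are in the appendix.

## 2 Notation

Throughout, $d\ge2$ and $\Omega\subsetneq\mathbb R^d$ is non-empty, open and convex. We write $|x|$ for the Euclidean norm, $\|A\|$ for the Frobenius norm, $\mathbb I$ for the identity matrix and $H_\phi$ for the Hessian of $\phi$. For a density $p$, $\|f\|_p$ is the norm of $L^2(p)$. The standard normal distribution function is $\Phi$, and $\mathcal Q$ is the space of polynomials of degree at most two. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $X\lesssim Y$ means $X\le Cd^{C}Y$.

An *exposed face* of $\Omega$ is a non-empty set $\overline\Omega\cap\{\ell=0\}$, where $\ell$ is affine and positive on $\Omega$. A *chain of length $k$* is a sequence $F_1\subsetneq\dots\subsetneq F_k$ of exposed faces.

A *weight* is a locally Lipschitz map $D$ from $\Omega$ to the symmetric positive-definite matrices. It is *conformal* if $D(x)=w(x)M$ for a scalar function $w$ and a constant matrix $M$.

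## 3 Background and Related Work

The truncated Gaussian model is
$$p_\theta(x)\propto \exp\left(-\tfrac12(x-\mu)^\top K(x-\mu)\right)\mathbb 1_\Omega(x)\propto e^{\theta^\top t(x)}\mathbb 1_\Omega(x),\qquad \mu\in\mathbb R^d,\ K\succ0 .$$
Here $t$ lists the $r=d(d+3)/2$ monomials of degrees one and two, and we identify $\theta$ with $(\mu,K)$. Let $J_t$ be the Jacobian of $t$. For a weight $D$, put
$$\Gamma(x)=J_t(x)D(x)J_t(x)^\top,\qquad g_j(x)=\nabla\cdot(D\nabla t_j)(x).$$
The generalised score matching (GSM) estimator is $\hat\theta_N=-\Gamma_N^{-1}g_N$, where the subscript denotes a sample average. When it is consistent, its asymptotic covariance is
$$V_\theta=\Gamma_0^{-1}\Sigma_0\Gamma_0^{-1},\qquad \Gamma_0=\mathbb E_\theta\Gamma,\quad \Sigma_0=\operatorname{Cov}_\theta(\Gamma\theta+g),$$
provided $\Sigma_0$ is finite [1, Theorem 5.1]; see also [7]. The proof uses only the law of large numbers and the central limit theorem, so it applies to locally Lipschitz weights. The MLE has asymptotic covariance $I_\theta^{-1}$, where $I_\theta=\operatorname{Cov}_\theta(t)$.

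A *$\nu$-self-concordant barrier* [17] is a convex $C^3$ function $\phi$ on $\Omega$ that tends to infinity at $\partial\Omega$ and satisfies, for all $v$,
$$|\nabla^3\phi[v,v,v]|\le2(v^\top H_\phi v)^{3/2},\qquad (v^\top\nabla\phi)^2\le\nu\,v^\top H_\phi v .$$
Lee and Yue [18] proved that every convex domain containing no line has such a barrier with $\nu=d$, namely the universal barrier. Factoring out the lines gives $\nu\le d$ for every $\Omega$.

Koehler et al. [8] bound the efficiency of unweighted score matching through isoperimetry. Their lower bound adds to the model a statistic adapted to a sparse cut. Qin and Risteski [9] extend the upper bound to matrix weights, and [10, 11] give guarantees for polynomial exponential families. Yu et al. [4] compare particular weights with the Cramér–Rao bound for univariate truncated Gaussians. Kume and Walker [14] combine several weights by the generalised method of moments. Nagai and Yano [12, 13] characterise exact efficiency through the projection geometry that also underlies our Lemma A.1. We know of no earlier exponential lower bound that holds for all weights on a log-concave model.

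**Further related work.** Daskalakis et al. [16] use the likelihood to learn a truncated Gaussian with polynomial time and sample size when the retained mass is a constant. Fischer et al. [15] build Stein estimators from products of functions that define the boundary, and our weight is a fractional power of such a product when $\phi$ is a logarithmic barrier. Proposition 5.2 is an analogue of the bound $\nu\ge d$ at a simple vertex [17, Proposition 2.3.6]. Lemma A.4(c) is the Gaussian Berwald inequality of Langharst and Putterman [19].

## 4 Worst-Case Efficiency of GSM

Let $\gamma_\theta(\Omega)$ be the mass that $\mathcal N(\mu,K^{-1})$ assigns to $\Omega$. For $\alpha\in[0,1)$, define the open parameter set
$$\Theta_\alpha=\{\theta:\gamma_\theta(\Omega)>\alpha\}.$$
Thus $\Theta_0$ is the whole model. We call a weight *$\alpha$-admissible* if, for every $\theta\in\Theta_\alpha$,

- **(A1)** $\mathbb E_\theta\|\Gamma\|$ and $\mathbb E_\theta|g|$ are finite;
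- **(A2)** $\mathbb E_\theta[\Gamma\theta+g]=0$.

Under (A1), $\Gamma_0\succ0$ automatically, and (A2) is equivalent to $\hat\theta_N\to\theta$ almost surely. Every weight to which the consistency result [1, Corollary 5.1] applies on $\Theta_\alpha$ is therefore $\alpha$-admissible.

We measure the loss of efficiency by
$$\Lambda(D,\theta)=\max_{v\ne0}\frac{v^\top V_\theta v}{v^\top I_\theta^{-1}v},\qquad \Lambda_\alpha(D)=\sup_{\theta\in\Theta_\alpha}\Lambda(D,\theta),\qquad \Lambda^*_\alpha(\Omega)=\inf_D\Lambda_\alpha(D).$$
The infimum runs over $\alpha$-admissible weights, and $\Lambda(D,\theta)=\infty$ if $\Sigma_0$ is not finite.

The answer is a moment ratio of a single random variable. For $0<\alpha<1$, let $S_\alpha$ have the law $\mathcal N(\Phi^{-1}(\alpha),1)$ conditioned to be positive. Let $S_0$ be standard exponential. For real $n>0$, put
$$R_\alpha(n)=\frac{\mathbb E S_\alpha^{\,n}}{(\mathbb E S_\alpha^{\,n/2})^2}.$$
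In particular, $R_0(n)=\binom n{n/2}$, which is of order $2^n/\sqrt n$.

**Theorem 4.1.** *Let $\alpha\in[0,1)$.*

*(a) If $\Omega$ has a chain of length $k$, then every $\alpha$-admissible weight satisfies*
$$\Lambda_\alpha(D)\ge c\,k^{-2}R_\alpha(k).$$

*(b) Let $\phi$ be a $\nu$-self-concordant barrier for $\Omega$, with $1\le\nu\le2d$. Then*
$$D=\exp\left(-\tfrac{\nu+1}{2\nu}\,\phi\right)\mathbb I \tag{1}$$
*is $\alpha$-admissible, and $\Lambda_\alpha(D)\le Cd^{C}R_\alpha(\nu)$.*

The constants depend on neither $\Omega$ nor $\alpha$. The weight (1) is $C^3$, so it is among those produced by the construction of [1]. The two bounds match up to a polynomial factor whenever $k=\nu$.

**Corollary 4.1.**

*(a) Let $\Omega$ be the interior of a polyhedron with a vertex, such as a polytope or the orthant. Then*
$$c\,2^d/d^{5/2}\le\Lambda_0^*(\Omega)\le Cd^C2^d .$$
*For each fixed $\alpha\in(0,1)$,*
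$$\log\Lambda^*_\alpha(\Omega)=\tfrac d2\log2-(\sqrt2-1)\,\Phi^{-1}(\alpha)\sqrt d+O_\alpha(\log d).$$

*(b) On the simplex $\{x_i>0,\ \sum_ix_i<1\}$ studied in [1], these rates are attained by*
$$D(x)=\Big[\Big(1-\sum_ix_i\Big)\prod_ix_i\Big]^{(d+2)/(2d+2)}\,\mathbb I .$$

*(c) On the cone of positive-definite $n\times n$ matrices, $\Lambda_0^*=2^{n+O(\log n)}$. On the Euclidean ball, $\Lambda_0^*\le Cd^C$.*

**Remark 4.1.** The limit law of $N\,\mathrm{KL}(p_\theta\|p_{\hat\theta_N})$ has mean $\frac12\operatorname{Tr}(I_\theta V_\theta)$, against $r/2$ for the MLE. The ratio of these means lies between $\Lambda/r$ and $\Lambda$. Up to polynomial factors, the results therefore also hold for Kullback–Leibler error.

## 5 Analysis of the Weights

The lower bound has three steps. The first tests a weight on Gaussians concentrated near a hyperplane.

**Proposition 5.1.** *Let $D$ be $\alpha$-admissible and not conformal. Then there are $\mu\in\Omega$, a unit vector $v$ and numbers $\sigma,c_D>0$ with the following property. For every $\kappa\ge1$, the parameter*
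$$\theta_\kappa=\big(\mu,\ \sigma^{-2}(\mathbb I+(\kappa-1)vv^\top)\big)$$
*lies in $\Theta_\alpha$, and $\Lambda(D,\theta_\kappa)\ge c_D\,\kappa$.*

**Corollary 5.1.** *No $\alpha$-admissible weight of the form $H_\phi^{-1}$ is conformal. Hence every such weight has $\Lambda_\alpha(H_\phi^{-1})=\infty$.*

**Remark 5.1.** The number $\kappa$ is the condition number of the precision matrix. It is at most $7$ in the experiments of [1], so Corollary 5.1 does not conflict with their findings.

The other two steps test a conformal weight on Gaussians concentrated near a line. Each face in a chain forces half an order of vanishing.

**Proposition 5.2.** *Let $\Omega$ have a chain of length $k$, and let $D=wM$ be $\alpha$-admissible with $\Lambda_\alpha(D)<\infty$. Then there are $x_0\in\partial\Omega$ and $v$, with $x_0+v\in\Omega$, such that $w(x_0+sv)=O(s^{k/2})$ as $s\downarrow0$.*

A weight that vanishes to high order concentrates on a small fraction of the sample, which inflates the variance.

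**Proposition 5.3.** *Let $D=wM$ be $\alpha$-admissible. Suppose that $x_0\in\partial\Omega$, $x_0+v\in\Omega$ and $w(x_0+sv)=O(s^{n/2})$ as $s\downarrow0$, where $n\ge1$. Then $\Lambda_\alpha(D)\ge c\,n^{-2}R_\alpha(n)$.*

These propositions give Theorem 4.1(a). If $\Lambda_\alpha(D)$ is finite, then $D$ is conformal by Proposition 5.1, and Proposition 5.2 allows us to apply Proposition 5.3 with $n=k$.

**Remark 5.2.** Two familiar scalar weights miss the optimum in opposite ways. The boundary distance of [6] is concave, so it is at least a positive multiple of $s$ at $x_0+sv$ for $s\le1$. By Proposition 5.2, its worst-case loss is infinite on every polytope with $d\ge3$. The product $\prod_ix_i$ on the orthant vanishes to order $d$, so by Proposition 5.3 it loses at least $c\,4^d/d^{5/2}$ over $\Theta_0$.

## 6 Conclusions

For the truncated Gaussian on any polytope, the best fixed weight for GSM loses a factor $2^d$ to maximum likelihood in the worst case, up to a polynomial factor. A barrier attains this rate when it is exponentiated, whereas inverting its Hessian gives an unbounded loss.

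These results concern asymptotic variance at the worst parameter. That parameter depends on the weight and may be very ill-conditioned, and we do not claim that (1) is the best weight at any given parameter. Weights selected from the data are not covered. It remains to find the exact polynomial factor, and the rate on domains whose longest chain is shorter than their best barrier parameter.

### AI use statement

This paper, including its proofs, was written by an AI model.

## References

1. N. Shetty, S. Mahajan and C. S. Seelamantula. Generalised score matching on convex domains. arXiv:2609.11521, 2026.
2. A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR* 6, 2005.
3. A. Hyvärinen. Some extensions of score matching. *Comput. Statist. Data Anal.* 51, 2007.
4. S. Yu, M. Drton and A. Shojaie. Generalized score matching for non-negative data. *JMLR* 20, 2019.
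5. S. Yu, M. Drton and A. Shojaie. Generalized score matching for general domains. *Information and Inference* 11, 2022.
6. S. Liu, T. Kanamori and D. J. Williams. Estimating density models with truncation boundaries using score matching. *JMLR* 23, 2022.
7. A. Barp, F.-X. Briol, A. Duncan, M. Girolami and L. Mackey. Minimum Stein discrepancy estimators. *NeurIPS*, 2019.
8. F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.
9. Y. Qin and A. Risteski. Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions. *COLT*, 2024.
10. C. Pabbaraju, D. Rohatgi, A. Sevekari, H. Lee, A. Moitra and A. Risteski. Provable benefits of score matching. *NeurIPS*, 2023.
11. D. Smedira, A. Jayakumar, S. Misra, M. Vuffray and A. Y. Lokhov. Finite sample bounds for learning with score matching. arXiv:2605.14168, 2026.
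12. M. Nagai and K. Yano. The geometry of Stein's method of moments: a canonical decomposition via score matching. arXiv:2603.12843, 2026.
13. M. Nagai and K. Yano. A unified approach for estimation of unnormalized models via Stein operators. arXiv:2610.29510, 2026.
14. A. Kume and S. G. Walker. On Stein's method of moments and generalized score matching. arXiv:2602.06482, 2026.
15. A. Fischer, R. E. Gaunt and Y. Swan. Stein's method of moments for truncated multivariate distributions. arXiv:2312.09344.
16. C. Daskalakis, T. Gouleakis, C. Tzamos and M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. *FOCS*, 2018.
17. Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
18. Y. T. Lee and M.-C. Yue. Universal barrier is $n$-self-concordant. arXiv:1809.03011.
19. D. Langharst and E. Putterman. Weighted Berwald's inequality. arXiv:2210.04438.
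20. A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.* 53, 1983.
21. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30, 2007.
22. E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.

## Appendix A: Supporting Lemmas

We use three published facts.

- **(F1)** [21, Section 5] Let $p$ be a log-concave density on $\mathbb R^n$ that is *isotropic*, meaning that it has mean $0$ and covariance $\mathbb I$. Then $p\ge e^{-Cn}\sup p$ on $\{|y|\le c\}$, and $\Pr(|y|>t\sqrt n)\le e^{1-t}$ for $t>0$.
- **(F2)** [20] For a Gaussian measure $\gamma$ and non-empty convex sets $A,B$, the function $\lambda\mapsto\Phi^{-1}(\gamma((1-\lambda)A+\lambda B))$ is concave on $[0,1]$.
- **(F3)** [22, Chapter III] If $F\in L^1(\mathbb R)$, then $\sup_{\varepsilon>0}\int|F(z+\varepsilon u)|e^{-u^2/8}\,du<\infty$ for almost every $z$. This is a consequence of the Hardy–Littlewood maximal theorem.

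For given $D$ and $\theta$, define
$$Lf=p_\theta^{-1}\nabla\cdot(p_\theta D\nabla f),\qquad \mathcal E(h,f)=\mathbb E_\theta[\nabla h^\top D\nabla f].$$
Let $P$ be the orthogonal projection of $L^2(p_\theta)$ onto $\mathcal Q$.

**Lemma A.1.** *Let $D$ be $\alpha$-admissible and $\theta\in\Theta_\alpha$. For $f\in\mathcal Q$ and $h\in\mathcal Q\cup C_c^\infty(\Omega)$,*
$$\mathbb E_\theta[hLf]=-\mathcal E(h,f).$$
*Moreover, $\Lambda(D,\theta)$ is finite exactly when $L\mathcal Q\subset L^2(p_\theta)$, and then*
$$\Lambda(D,\theta)=\max_{f\in\mathcal Q\text{ non-constant}}\frac{\|Lf\|^2_{p_\theta}}{\|PLf\|^2_{p_\theta}}\ge1 .$$

*Proof.* For compactly supported $h$, integrate by parts. For $h=1$, the identity is (A2), since $Lt=\Gamma\theta+g$.

By (A1), the integrals of $\Gamma$ and $g$ against $e^{\theta^\top t}$ converge absolutely on the open set $\Theta_\alpha$. They may therefore be differentiated under the integral sign. Differentiating $\int_\Omega(\Gamma\theta+g)e^{\theta^\top t}\,dx=0$ gives $\mathbb E_\theta[(Lt)t^\top]=-\Gamma_0$, which is the identity for the remaining $h\in\mathcal Q$.

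For $f=a^\top t$, it follows that $\|Lf\|_{p_\theta}^2=a^\top\Sigma_0a$ and $\|PLf\|_{p_\theta}^2=a^\top\Gamma_0I_\theta^{-1}\Gamma_0a$. Now substitute $v=\Gamma_0a$ in the definition of $\Lambda$. ∎

Under an affine change of coordinates $x\mapsto Ax+b$, we transform $D$ into $ADA^\top$. This preserves $L$, $\mathcal Q$, $\gamma_\theta(\Omega)$, admissibility, conformality and $\Lambda$.

**Lemma A.2.** *Suppose that $D(x)v$ is parallel to $D(y)v$ whenever $x,y\in\Omega$ and $v\perp x-y$. Then $D$ is conformal.*

*Proof.* The hypothesis is affine invariant, so assume that $0\in\Omega$ and $D(0)=\mathbb I$. For $x\ne0$, every non-zero vector of $x^\perp$ is then an eigenvector of $D(x)$. By symmetry, $D(x)=\lambda(x)\mathbb I+m(x)xx^\top$ for some scalars $\lambda(x),m(x)$.

Choose $y\in\Omega\setminus\{0,x\}$ near $x$ on the sphere with diameter $[0,x]$. Then $y\perp x-y$, the vectors $x$ and $y$ are not parallel, and $x^\top y\ne0$. By hypothesis, $D(x)y$ is parallel to $D(y)y$, which is parallel to $y$. This forces $m(x)=0$. ∎

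**Lemma A.3.** *Let $p_\varepsilon\to p_0$ almost everywhere be densities on $\mathbb R^d$, all bounded by a fixed multiple of one Gaussian density. Suppose that $p_0$ is positive on an open set $O$ and zero elsewhere. Let $P_\varepsilon$ project $L^2(p_\varepsilon)$ onto $\mathcal Q$.*

*For $\varepsilon>0$, let $G_\varepsilon\in L^2(p_\varepsilon)$ have mean zero and satisfy $\|G_\varepsilon\|^2_{p_\varepsilon}\le\Lambda\|P_\varepsilon G_\varepsilon\|^2_{p_\varepsilon}$. Suppose that $G$ is locally bounded on $O$ and that*
$$\int\psi G_\varepsilon p_\varepsilon\to\int\psi Gp_0\qquad\text{for all }\psi\in C_c^\infty(O).$$
*Then $G\in L^2(p_0)$, $G$ has mean zero, and $\|G\|^2_{p_0}\le\Lambda\|P_0G\|^2_{p_0}$.*

*Proof.* Work in $L^2(\mathbb R^d)$ with $F_\varepsilon=G_\varepsilon\sqrt{p_\varepsilon}$. By dominated convergence, $h\sqrt{p_\varepsilon}\to h\sqrt{p_0}$ in norm for $h\in\mathcal Q\cup C_c^\infty(O)$. Hence the projections $\Pi_\varepsilon$ onto $\mathcal Q\sqrt{p_\varepsilon}$ converge in operator norm to the finite-rank projection $\Pi_0$. They therefore map weakly convergent sequences to norm convergent ones.

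Suppose that $\|F_\varepsilon\|\to\infty$ along a sequence. Every weak limit point of $F_\varepsilon/\|F_\varepsilon\|$ along that sequence vanishes on $O$. Thus $\|\Pi_\varepsilon F_\varepsilon\|/\|F_\varepsilon\|\to0$, contrary to the hypothesis.

Hence a subsequence of $F_\varepsilon$ converges weakly to some $F$, and $F=G\sqrt{p_0}$ on $O$. Along it,
$$\|G\|_{p_0}^2\le\liminf\|F_\varepsilon\|^2\le\Lambda\|\Pi_0F\|^2=\Lambda\|P_0G\|_{p_0}^2 .$$
Pairing $F_\varepsilon$ with $\sqrt{p_\varepsilon}$ shows that $G$ has mean zero. ∎

**Lemma A.4.** *Let $n>0$ and $\alpha\in[0,1)$.*

*(a) $R_\alpha(n)$ is continuous and non-increasing in $\alpha$, and $R_\alpha(n)\le2^n$.*

*(b) $R_\alpha(n+1)\le2(n+1)R_\alpha(n)$.*

*(c) If $\omega$ is positive and concave on $\Omega$ and $\theta\in\Theta_\alpha$, then $\mathbb E_\theta\omega^n\le R_\alpha(n)(\mathbb E_\theta\omega^{n/2})^2$.*

*Proof.* Put $q=n/2$. We use the classical crossing argument. Let $X,Y>0$ have finite moments, with $\mathbb EX^q=\mathbb EY^q$. Suppose that $\Delta(t)=\Pr(X>t)-\Pr(Y>t)$ is non-negative before some $t_0$ and non-positive after it. Then
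$$\mathbb EX^{2q}-\mathbb EY^{2q}=2q\int_0^\infty(t^q-t_0^q)\,t^{q-1}\Delta(t)\,dt\le0. \tag{2}$$
If $\Delta$ does not change sign, it vanishes almost everywhere, and the conclusion still holds.

(a) Write $m=\Phi^{-1}(\alpha)$. Continuity on $(0,1)$ follows from dominated convergence. For $m<0$, the density of $|m|S_\alpha$ is proportional to $e^{-s-s^2/2m^2}$, which gives continuity at $0$.

Let $0<\alpha<\alpha'$, $X=S_{\alpha'}$ and $Y=\lambda S_\alpha$, with $\lambda$ chosen to match the $q$th moments. Since $S_{\alpha'}$ has an increasing likelihood ratio with respect to $S_\alpha$, we have $\lambda\ge1$. The logarithm of the density ratio of $X$ to $Y$ is therefore concave. So the difference of the densities has sign pattern $(-,+,-)$, with parts possibly empty, and $\Delta$ has pattern $(+,-)$. By (2), $R_{\alpha'}(n)\le R_\alpha(n)$. Finally, $R_0(n)=\frac{2^n}\pi\int_0^\pi\sin^nt\,dt\le2^n$.

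(b) Write $S=S_\alpha$. Log-concavity gives $\Pr(S>t+u)\le\Pr(S>t)\Pr(S>u)$. Integrating against $nt^{n-1}\,dt\,du$ yields $\mathbb ES^{n+1}\le(n+1)\,\mathbb ES^n\,\mathbb ES$. Chebyshev's association inequality gives $\mathbb ES^{(n+1)/2}\ge\mathbb ES^{n/2}\,\mathbb ES^{1/2}$. Now use $R_\alpha(1)\le2$.

(c) We follow [19]. Let $\alpha'=\gamma_\theta(\Omega)\in(\alpha,1)$. Take $X=\omega(x)$ with $x\sim p_\theta$, and $Y=\lambda S_{\alpha'}$ with matching $q$th moment. By (F2), the function $t\mapsto\Phi^{-1}(\alpha'\Pr(X>t))$ is concave. The same function for $Y$ is affine, and the two agree at $0$. Thus (2) applies, and (a) finishes the proof. ∎

## Appendix B: Proofs of Proposition 5.1 and Corollary 5.1

*Proof of Proposition 5.1.* Constants in $O(\cdot)$ may depend on everything except $\kappa$.

**Choice of the hyperplane.** By Lemma A.2, there is a unit vector $v$ such that $Dv/(v^\top Dv)$ is not constant on some hyperplane section of $\Omega$ normal to $v$. Choose orthonormal coordinates $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$ in which $0\in\Omega$ and this hyperplane is $\{z=0\}$. Write
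$$D=\begin{pmatrix}A&b\\b^\top&a\end{pmatrix},\qquad\beta=b/a,\qquad\Omega_z=\{y:(y,z)\in\Omega\}.$$
By continuity, $\beta(\cdot,z)$ is non-constant on $\Omega_z$ for all small $|z|$.

Fix $\delta$ such that $\{|x|<2\delta\}\subset\Omega$. Fix $\sigma$ such that $\mathcal N(0,\sigma^2\mathbb I)$ gives $\{|x|<\delta\}$ mass greater than $\alpha$. If $|z_0|<\delta$ and $\mu=(0,z_0)$, then $\theta_\kappa\in\Theta_\alpha$ for all $\kappa\ge1$.

Put $\varphi(y)=e^{-|y|^2/2\sigma^2}$. Since $\operatorname{Tr}\Gamma(x)\ge(1+|x|^2)\operatorname{Tr}D(x)$, assumption (A1) at $(0,\sigma^{-2}\mathbb I)$ shows that
$$F(z)=e^{-z^2/2\sigma^2}\int_{\Omega_z}(1+|y|^2)\,\|D(y,z)\|\,\varphi(y)\,dy$$
is integrable. Fix a small $z_0$ at which (F3) holds.

Put $\varepsilon=\sigma/\sqrt\kappa$ and $z=z_0+\varepsilon u$. In the coordinates $(y,u)$, the model at $\theta_\kappa$ has density
$$p_\varepsilon\propto\varphi(y)e^{-u^2/2}\,\mathbb 1_\Omega(y,z_0+\varepsilon u).$$
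This converges, with Gaussian domination, to $p_0\propto\varphi(y)e^{-u^2/2}\mathbb 1_{\Omega_{z_0}}(y)$. Hence, for small $\varepsilon$, the $L^2(p_\varepsilon)$ norms on quadratics in $(y,u)$ are uniformly equivalent to a fixed norm $\|\cdot\|_*$. For $\varepsilon\le\sigma/2$,
$$(1+u^2)\,e^{-u^2/2}\,e^{(z_0+\varepsilon u)^2/2\sigma^2}=O(e^{-u^2/8}).$$
So (F3) gives
$$\mathbb E_{p_\varepsilon}\big[(1+|y|^2+u^2)\|D\|\big]=O(1). \tag{3}$$
In these coordinates,
$$\mathcal E(h,f)=\mathbb E_{p_\varepsilon}\Big[\nabla_yh^\top A\nabla_yf+\varepsilon^{-1}\big(\partial_uh\;b^\top\nabla_yf+\partial_uf\;b^\top\nabla_yh\big)+\varepsilon^{-2}a\,\partial_uh\,\partial_uf\Big]. \tag{4}$$

**A quadratic $f$ with $PLf$ bounded.** Choose $j$ such that $\beta_j(\cdot,z_0)$ is non-constant. Then $\beta_j$ and $y_j\beta_j$ are not both affine on $\Omega_{z_0}$. So for one choice of $f_0\in\{y_j,y_j^2/2\}$, the function $\beta^\top\nabla_yf_0$ is not affine on $\Omega_{z_0}$.

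Split $\mathcal Q=\mathcal Q_0\oplus\mathcal Q_1$, where $\mathcal Q_0$ consists of the quadratics in $y$ and $\mathcal Q_1=\operatorname{span}\{u,y_iu,u^2\}$. For $h\in\mathcal Q_1$, (3) and (4) give
$$\varepsilon^2\mathcal E(h,h)=\mathbb E_{p_\varepsilon}[a(\partial_uh)^2]+O(\varepsilon)\|h\|_*^2,\qquad\varepsilon\,\mathcal E(h,f_0)=O(1)\|h\|_* .$$
The map $\partial_u$ is injective on $\mathcal Q_1$. Restricting the expectation to a closed ball in $\Omega_{z_0}\times\mathbb R$ therefore shows that $\varepsilon^2\mathcal E$ is uniformly positive-definite on $\mathcal Q_1$ for small $\varepsilon$. Hence there is $h_\varepsilon\in\mathcal Q_1$, with $\|h_\varepsilon\|_*=O(1)$, such that
$$f_\varepsilon=f_0+\varepsilon h_\varepsilon\quad\text{satisfies}\quad\mathcal E(h,f_\varepsilon)=0\ \text{ for all }h\in\mathcal Q_1 .$$
For $h\in\mathcal Q_0$, (3) and (4) give $\mathcal E(h,f_\varepsilon)=O(1)\|h\|_*$. We may assume that $\Lambda(D,\theta_\kappa)<\infty$, and then Lemma A.1 yields $\|PLf_\varepsilon\|_{p_\varepsilon}=O(1)$.

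**The norm of $Lf_\varepsilon$ is large.** The functions $1,y_1,\dots,y_{d-1},\beta^\top\nabla_yf_0$ are linearly independent on $\Omega_{z_0}$. So there is $\chi\in C_c^\infty(\Omega_{z_0})$ such that $\chi\,a(\cdot,z_0)\,\varphi$ has integral zero against every affine function of $y$, and non-zero integral against $\beta^\top\nabla_yf_0$.

Take $\eta\in C_c^\infty(\mathbb R)$ with $\int\eta'(u)e^{-u^2/2}\,du\ne0$, and put $\psi=\chi(y)\eta(u)$. By (4) and the continuity of $D$,
$$\varepsilon\,\mathcal E(\psi,f_\varepsilon)=\mathbb E_{p_0}\big[\chi\,\eta'\,a\,(\beta^\top\nabla_yf_0+\partial_uh_\varepsilon)\big]+o(1),$$
where $a$ and $\beta$ are evaluated at $z_0$. The term in $\partial_uh_\varepsilon$ vanishes, because that function is affine in $y$. The other term is a non-zero constant.

By Lemma A.1 and Cauchy–Schwarz, $\|Lf_\varepsilon\|_{p_\varepsilon}$ is therefore at least a positive multiple of $1/\varepsilon$. This proves the bound for large $\kappa$. Since $\Lambda\ge1$, decreasing $c_D$ extends it to all $\kappa\ge1$. ∎

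*Proof of Corollary 5.1.* Suppose that $H_\phi^{-1}$ is conformal. After a linear change of coordinates, $H_\phi=\lambda(x)\mathbb I$. For $j\ne i$, we have $\partial_i\lambda=\partial_j(\partial_i\partial_j\phi)=0$ in the sense of distributions. So the weight is constant.

For a constant weight, (A2) applied to the linear statistics gives $\mathbb E_\theta[x-\mu]=0$. Equivalently, $\nabla_\mu\gamma_\theta(\Omega)=0$ on $\Theta_\alpha$. For some $K$, the positive analytic function $\mu\mapsto\gamma_{(\mu,K)}(\Omega)$ is then constant on $\mathbb R^d$. But it tends to zero as $\mu$ moves away from a half-space containing $\Omega$, which is a contradiction. Proposition 5.1 now gives $\Lambda_\alpha=\infty$. ∎

## Appendix C: Proofs of Propositions 5.2 and 5.3

By affine invariance, we may take $D=w\mathbb I$. We assume that $\Lambda=\Lambda_\alpha(D)$ is finite, since otherwise there is nothing to prove. Fix $\alpha'\in(\alpha,1)$, and put $S=S_{\alpha'}$ and $m=\Phi^{-1}(\alpha')$. Fix $\eta_0\in(0,1)$ such that
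$$\Pr(S<1/\eta_0)>\max(1/2,\alpha/\alpha').$$

A *chord* is an intersection of $\Omega$ with a line that has the form $\{x_0+sv:0<s<\tau\}$, where $0<\tau\le\infty$. We write $w(s)=w(x_0+sv)$. For $0<\sigma\le\eta_0\tau$, let $\rho=\rho_\sigma$ be the density of $\sigma S$ conditioned on $\sigma S<\tau$. In the next two lemmas, $B$ denotes constants that depend only on $\Lambda$, $\alpha'$ and $\eta_0$.

**Lemma C.1.** *Let $\Lambda'=C\Lambda\log^2(e\Lambda)$. For every chord and every $\sigma\le\eta_0\tau$:*

*(a) $\|w\|_\rho^2\le\Lambda'(\mathbb E_\rho w)^2<\infty$;*

*(b) $w(0+)=0$ and $\|(w\rho)'/\rho\|_\rho\le B\sigma^{-1}\|w\|_\rho$.*

*Proof.* Rescale $s$ so that $|v|=1$. Use coordinates $x=x_0+sv+\varepsilon u$, with $u\in v^\perp\cong\mathbb R^{d-1}$. Let $p_\varepsilon$ be the density of $(s,u)\sim\mathcal N(m\sigma,\sigma^2)\otimes\mathcal N(0,\mathbb I)$ conditioned on $x\in\Omega$.

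As $\varepsilon\to0$, the indicator of $\Omega$ tends to $\mathbb 1_{(0,\tau)}(s)$ for $s\notin\{0,\tau\}$. The retained mass thus tends to $\alpha'\Pr(\sigma S<\tau)>\alpha$, so the parameter lies in $\Theta_\alpha$ for small $\varepsilon$. Also, $p_\varepsilon\to p_0=\rho\otimes\mathcal N(0,\mathbb I)$ with Gaussian domination.

For $\psi\in C_c^\infty((0,\tau)\times\mathbb R^{d-1})$, we have
$$\mathcal E(\psi,\varepsilon^2u_1)=\mathbb E_{p_\varepsilon}[w\,\partial_{u_1}\psi],\qquad\mathcal E(\psi,s)=\mathbb E_{p_\varepsilon}[w\,\partial_s\psi].$$
By Lemma A.1, Lemma A.3 applies to $G_\varepsilon=L(\varepsilon^2u_1)$ and to $G_\varepsilon=Ls$. Integration by parts identifies the respective limits as
$$G^{(1)}=-w(s)u_1,\qquad G^{(2)}=(w\rho)'/\rho .$$

(a) Let $\tilde s$ be $s$ standardised under $\rho$. By parity in $u$,
$$P_0G^{(1)}=-u_1\big(\mathbb E_\rho w+\tilde s\,\mathbb E_\rho[w\tilde s]\big).$$
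Hence $w\in L^2(\rho)$, and for every $T>0$,
$$\|w\|_\rho\le\sqrt\Lambda\;\mathbb E_\rho[w(1+|\tilde s|)]\le\sqrt\Lambda\Big((1+T)\,\mathbb E_\rho w+\|w\|_\rho\,\|\tilde s\mathbb 1_{|\tilde s|>T}\|_\rho\Big).$$
By (F1), the last norm is at most $Ce^{-T/4}$. Choosing $T$ so that $Ce^{-T/4}\sqrt\Lambda=1/2$ proves (a).

(b) The function $w\rho$ is locally Lipschitz. Its derivative $G^{(2)}\rho$ is integrable and has integral zero. Therefore $w\rho$ has equal finite limits at $0$ and $\tau$.

If $\tau=\infty$, these limits vanish because $w\rho$ is integrable. If $\tau<\infty$, then $w(0+)=w(\tau-)\rho_\sigma(\tau-)/\rho_\sigma(0+)$ for all small $\sigma$. Letting $\sigma\to0$ gives $w(0+)=0$, and hence $w(\tau-)=0$.

For a quadratic $h(s)$, integration by parts now gives $\mathbb E_\rho[hG^{(2)}]=-\mathbb E_\rho[wh']$. There is no term at infinity, because $hw\rho$ and its derivative are both integrable. Writing $\tilde h(s)=h(\sigma s)$, we have
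$$\|h\|_\rho^2\ge\mathbb E[\tilde h(S)^2\mathbb 1_{S<1}],\qquad\|h'\|^2_\rho\le2\sigma^{-2}\,\mathbb E\,\tilde h'(S)^2 .$$
Equivalence of norms on quadratics gives $\|h'\|_\rho\le B\sigma^{-1}\|h\|_\rho$. Since $P_0G^{(2)}$ depends on $s$ alone, it follows that $\|P_0G^{(2)}\|_{p_0}\le B\sigma^{-1}\|w\|_\rho$. Lemma A.3 gives (b). ∎

**Lemma C.2.** *There is $\eta\in(0,1)$ such that, on every chord and for all $0<s\le s_1<\tau$,*
$$w(s)\le B\sqrt{s/s_1}\;\max_{[\eta^2s_1,\,s_1]}w .$$

*Proof.* Choose $\eta\le\eta_0$ such that $\Pr(\eta\le S\le1/\eta)\ge1-1/(4\Lambda')$. Take $\sigma=\eta s_1$ and $J=[\eta^2s_1,s_1]$. By Cauchy–Schwarz and Lemma C.1(a),
$$\mathbb E_\rho w\le\max_Jw+\frac{\|w\|_\rho}{2\sqrt{\Lambda'}}\le\max_Jw+\tfrac12\mathbb E_\rho w .$$
Thus $\|w\|_\rho\le2\sqrt{\Lambda'}\max_Jw$. By Lemma C.1(b),
$$w(s)\rho(s)=\int_0^s(w\rho)'\le B\sigma^{-1}\|w\|_\rho\Big(\int_0^s\rho\Big)^{1/2}.$$
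On $(0,s_1]$, the density $\rho$ lies between $1/(Bs_1)$ and $B/s_1$. The claim follows. ∎

*Proof of Proposition 5.2.* Let $F_j=\overline\Omega\cap\{\ell_j=0\}$, $1\le j\le k$, be the chain. Translate so that $0\in F_1$, which makes each $\ell_j$ linear. Choose $z_j\in F_{j+1}\setminus F_j$ for $j<k$, and $z_k\in\Omega$. Put $v_j=z_j/(2k)$. Then
$$\ell_j(v_i)=0\ \text{ for }i<j,\qquad\ell_j(v_j)>0 .$$
For $t\in(0,2]^k$, the point $x(t)=\sum_it_iv_i$ is a convex combination of points of $\overline\Omega$ with positive coefficient on $z_k$. It therefore lies in $\Omega$.

For $0\le j\le k$ and small $\delta>0$, define
$$W_j(\delta)=\max\big\{w(x(t)):t_1,\dots,t_j\in[\eta^2/2,1],\ t_{j+1}=\dots=t_k=\delta\big\}.$$
We claim that $W_{j-1}(\delta)\le O(\sqrt\delta)\,W_j(\delta)$ for $1\le j\le k$.

Take $t$ in the set defining $W_{j-1}(\delta)$, and let its $j$th coordinate vary. This traces a chord that contains the range $0<t_j\le2$. Since $\ell_j>0$ on $\Omega$, the chord starts at some $t_j=-e$ with
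$$0\le e\le\delta\sum_{i>j}\ell_j(v_i)/\ell_j(v_j)=O(\delta).$$
Apply Lemma C.2 with $s=\delta+e$ and $s_1=1+e$. For small $\delta$, the interval $[\eta^2s_1,s_1]$ corresponds to values of $t_j$ in $[\eta^2/2,1]$. This proves the claim.

The number $W_k$ is finite and independent of $\delta$. Hence $w(\delta\sum_iv_i)=W_0(\delta)=O(\delta^{k/2})$, which is the assertion with $x_0=0$ and $v=\sum_iv_i$. ∎

*Proof of Proposition 5.3.* Consider the chord that starts at $x_0$ in direction $v$, and set $w(s)=0$ for $s\ge\tau$. Fix a finite $\sigma_0\le\eta_0\tau$. Since $\Pr(\sigma S<\tau)\ge1/2$, Lemma C.1(a) gives
$$\mathbb E\,w(\sigma S)^2\le2\Lambda'\big(\mathbb E\,w(\sigma S)\big)^2<\infty\qquad(0<\sigma\le\sigma_0). \tag{5}$$

We also have $\mathbb E\,w(\sigma S)=O(\sigma^{n/2})$. To see this, choose $s_0$ such that $w(s)s^{-n/2}$ is bounded on $(0,s_0]$. This controls the contribution of $\{\sigma S\le s_0\}$. On $(s_0,\infty)$, the ratio of the density of $\sigma S$ to that of $\sigma_0S$ is bounded for $\sigma\le\sigma_0$, and it tends to zero uniformly, faster than any power of $\sigma$. Since $\mathbb E\,w(\sigma_0S)<\infty$, this controls the rest.

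Fix $0<q<n/2$. By (5) and Cauchy–Schwarz,
$$\mathbb E[S^qw(\sigma S)]\le(2\Lambda'\,\mathbb ES^{2q})^{1/2}\;\mathbb E\,w(\sigma S).$$
Integrate this against $\sigma^{-q-1}d\sigma$ over $(0,\sigma_0)$. With $W=\int_0^{\sigma_0S}w(s)s^{-q-1}\,ds$, Tonelli's theorem gives
$$\mathbb E[S^{2q}W]\le(2\Lambda'\,\mathbb ES^{2q})^{1/2}\;\mathbb E[S^qW].$$
The expectation $\mathbb E[S^qW]$ is positive, and it is finite because $q<n/2$.

Both $S^q$ and $W$ are non-decreasing functions of $S$. Chebyshev's association inequality, under the law of $S$ tilted by $S^q$, gives
$$\mathbb E[S^{2q}W]\ge\frac{\mathbb ES^{2q}}{\mathbb ES^q}\;\mathbb E[S^qW].$$
The last two displays imply $R_{\alpha'}(2q)\le2\Lambda'$. Letting $q\uparrow n/2$ and then $\alpha'\downarrow\alpha$, we obtain from Lemma A.4(a) that
$$R_\alpha(n)\le C\Lambda\log^2(e\Lambda).$$
If $\Lambda\ge2^n$, the proposition follows from $R_\alpha(n)\le2^n$. Otherwise $\log(e\Lambda)\le2n$, and it follows from the last display. ∎

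## Appendix D: Proof of Theorem 4.1(b)

Put $a=(\nu+1)/(2\nu)$ and $w=e^{-a\phi}$. The second inequality in the definition of a barrier says that $\omega=e^{-\phi/\nu}$ is concave. So $w=\omega^{(\nu+1)/2}$ grows at most polynomially, and it tends to zero at $\partial\Omega$. Since $\omega$ is positive and lies below its tangent planes,
$$\nabla\phi(y)^\top(y'-y)\le\nu\qquad(y,y'\in\Omega). \tag{6}$$

Fix any $\theta$, write $p=p_\theta$, and define densities $\pi_1\propto wp$ and $\pi_2\propto w^2p$. We show that
$$\Lambda(D,\theta)\lesssim\mathbb E_pw^2/(\mathbb E_pw)^2. \tag{7}$$
For $\theta\in\Theta_\alpha$, Lemma A.4 bounds the right side by $R_\alpha(\nu+1)\le2(\nu+1)R_\alpha(\nu)$. So (7), together with admissibility, proves the theorem.

**Step 1: moments.** Choose affine coordinates $y$ in which $p=e^{-E}\mathbb 1_\Omega$ is isotropic. By (F1), $\Omega$ contains $\{|y|\le c\}$, and the convex quadratic $E$ varies by at most $Cd$ on that ball. This bounds its non-constant coefficients. Using also convexity and (F1), we get, for $y\in\Omega$,
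$$|\nabla E(y)|\le Cd(1+|y|),\qquad-y^\top\nabla E(y)\le E(0)-E(y)\le Cd. \tag{8}$$
Lemma A.4 gives $\mathbb E_p(\pi_i/p)^2\le4^{\nu+1}$ for $i=1,2$. By Cauchy–Schwarz and (F1),
$$\pi_i(|y|>t\sqrt d)\le2^{\nu+1}e^{(1-t)/2}.$$
Hence $\mathbb E|y|^4\lesssim1$ under each of $p$, $\pi_1$ and $\pi_2$.

**Step 2: the gradient of the barrier.** Put $U(y)=y^\top\nabla\phi(y)+2\nu+2$. Taking $|y'|\le c$ in (6) gives $c|\nabla\phi|\le U$. We claim also that
$$y^\top H_\phi(y)y\le U(y)^2 .$$
Let $\chi(t)=\phi(ty)$ and $\zeta=\chi''(1)^{1/2}$, and assume $\zeta>0$. By self-concordance, $(\chi'')^{-1/2}$ is $1$-Lipschitz. Therefore
$$\chi'(1)-\chi'(\tfrac12)\ge\int_{1/2}^1(\zeta^{-1}+1-t)^{-2}\,dt\ge\zeta-2 .$$
Applying (6) to the points $y/2$ and $0$ gives $\chi'(\frac12)\ge-2\nu$. Thus $\zeta\le U$, as claimed.

It follows that $y^\top\nabla U\le U+U^2$. By (8), we also have $y^\top\nabla\log\pi_i\le Cd-iaU$. Since $2a-1=1/\nu$, along a ray $y=te$ with $|e|=1$ we obtain, for $j\in\{0,2\}$,
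$$\frac{\mathrm d}{\mathrm dt}\big(t^d\pi_1\big)\le t^{d-1}\pi_1\,(Cd-aU),$$
$$\frac{\mathrm d}{\mathrm dt}\big(t^{d+j}U\pi_2\big)\le t^{d+j-1}\pi_2\Big(CdU-\frac{U^2}\nu\Big)\le t^{d+j-1}\pi_2\Big(Cd^3-\frac{U^2}{2\nu}\Big).$$
Integrate from $0$ to any $T$ with $Te\in\Omega$. The left sides have non-negative integrals. Let $T$ increase to the end of the ray, and then integrate over $e$. This gives
$$\mathbb E_{\pi_1}U\le Cd,\qquad\mathbb E_{\pi_2}[|y|^jU^2]\le Cd^4\,\mathbb E_{\pi_2}|y|^j .$$
With Step 1 and (8), we conclude that
$$\int_\Omega|\nabla\pi_1|\lesssim1,\qquad\mathbb E_{\pi_2}\big[(1+|y|^2)\,|\nabla\log(wp)|^2\big]\lesssim1. \tag{9}$$

**Step 3: a second change of coordinates.** On every line that meets $\Omega$, the density $\pi_1$ tends to zero at both ends of the intersection. For a unit vector $v$, the density of $v^\top y$ under $\pi_1$ is therefore at most $\int|\partial_v\pi_1|\lesssim1$. A density bounded by $b$ has variance at least $1/(12b^2)$. Together with Step 1, this shows that the mean of $\pi_1$, its covariance and the inverse of its covariance all have norm $\lesssim1$.

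Pass to affine coordinates $z$ in which $\pi_1$ is isotropic. The second bound in (9), and the bound $\mathbb E_p|z|^4\lesssim1$, hold in these coordinates. The weight becomes $wM$ for a positive-definite matrix $M$, which may be arbitrarily ill-conditioned.

**Step 4: a bound independent of $M$.** Let $f\in\mathcal Q$ be non-constant, with Hessian $A$. Write
$$\xi(z)=M\nabla f(z)=b+Bz,\qquad B=MA,$$
and scale $f$ so that $|b|^2+\|B\|^2=1$. Then $Lf=w\big(\operatorname{Tr}B+\xi^\top\nabla\log(wp)\big)$, so (9) gives
$$\|Lf\|_p^2\lesssim\mathbb E_pw^2. \tag{10}$$

The matrix $\Gamma$ grows polynomially and $g=Lt-\Gamma\theta$, so (10) implies (A1). By (9), each function $\partial_i(pw\xi_i)$ is integrable. Its integral along each line parallel to the $i$th axis is zero, so Fubini's theorem gives $\mathbb E_pLf=0$, which is (A2). Since $\theta$ was arbitrary, the weight is $\alpha$-admissible for every $\alpha$, and Lemma A.1 applies.

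Now take $h(z)=b^\top z+z^\top Bz$, so that $\|h\|_p\lesssim1$ and $\nabla h=b+(B+B^\top)z$. Because $\pi_1$ is isotropic,
$$\mathcal E(h,f)=\mathbb E_pw\cdot\mathbb E_{\pi_1}[\nabla h^\top\xi]=\mathbb E_pw\cdot\big(|b|^2+\|B\|^2+\operatorname{Tr}B^2\big).$$
Moreover, $\operatorname{Tr}B^2=\|M^{1/2}AM^{1/2}\|^2\ge0$. Hence
$$\mathbb E_pw\le\mathcal E(h,f)\le\|h\|_p\|PLf\|_p\lesssim\|PLf\|_p .$$
Together with (10) and Lemma A.1, this proves (7). ∎

## Appendix E: Proof of Corollary 4.1

(a) A $d$-dimensional polyhedron with a vertex has nested faces of dimensions $0,\dots,d-1$, all of which are exposed. It also has a $d$-self-concordant barrier [18]. So Theorem 4.1 applies with $k=\nu=d$. For $\alpha=0$, the claim follows from Stirling's formula.

For $0<\alpha<1$, put $m=\Phi^{-1}(\alpha)$. The substitution $s=\sqrt q+y$ gives
$$\int_0^\infty s^qe^{-(s-m)^2/2}\,ds=(q/e)^{q/2}e^{m\sqrt q}\int_{-\sqrt q}^\infty\Big(1+\frac y{\sqrt q}\Big)^qe^{-\sqrt q\,y}\,e^{-(y-m)^2/2}\,dy .$$
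The last integrand is at most $e^{-(y-m)^2/2}$, and it tends to $e^{-y^2/2-(y-m)^2/2}$ as $q\to\infty$. The integral therefore has a finite positive limit. Taking $q=d$ and $q=d/2$ yields
$$\log R_\alpha(d)=\tfrac d2\log2-(\sqrt2-1)\,m\sqrt d+O_\alpha(1).$$

(b) The logarithmic barrier of the simplex is $(d+1)$-self-concordant [17]. The stated weight is (1) with $\nu=d+1$, and Lemma A.4(b) gives $R_\alpha(d+1)\lesssim R_\alpha(d)$.

(c) For $j=0,\dots,n-1$, the positive-semidefinite matrices supported on the leading $j\times j$ block form an exposed face. These faces form a chain of length $n$, and $-\log\det$ is an $n$-self-concordant barrier. On the unit ball, $-\log(1-|x|^2)$ is a $1$-self-concordant barrier [17]. Both claims follow from Theorem 4.1. ∎
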